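# Sampling Noise and Weight Averaging Regularize Over-parameterized Matrix Recovery, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the noise that stochastic gradient descent (SGD) creates by sampling its training set can regularize an over-parameterized model. A rank $r$ matrix $Y^*\in\mathbb R^{d\times d}$ is observed through $n$ linear measurements with noise variance $\sigma^2$ and is fitted by $XX^\top$, where $X\in\mathbb R^{d\times d}$. We run multi-pass SGD with a constant step size, without injected noise, penalty, small initialization or early stopping. When $n$ is at least polynomial in $d$, the iterates overfit, with squared error of order $\sigma^2d^2/n$. So does every average of their predictions. In contrast, for a sufficiently strong signal, the average of the weights over a window attains the minimax order $\sigma^2rd/n$. For a wide range of windows it also attains the leading constant of an oracle that knows the rank. Large batch and full batch training with the same step size and window lose this gain. We determine, up to absolute constants, how much fitted noise survives as a function of the step size, the batch size and the window length.

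## 1 Introduction

Neural networks usually have far more parameters than the functions they learn, and their generalization depends on how they are trained. Small batches generalize better than large ones (Keskar et al., 2017). The average of the weights visited by SGD generalizes better than the last iterate (Izmailov et al., 2018). Both findings suggest that the noise of SGD acts as a regularizer.

Low rank matrix recovery is a standard test of this idea. Estimating a rank $r$ matrix from $n$ noisy measurements costs a squared error of order $\sigma^2rd/n$ (Candès and Plan, 2011). With a square factor, the guarantee for gradient descent (GD) deteriorates to $\sigma^2d^2/n$, up to logarithms (Zhuo et al., 2021).

Two lines of research avoid the cost of over-parameterization. The first starts GD near zero (Li et al., 2018) and, when the data are noisy, stops it early (Ding et al., 2022). The second adds noise by hand, either to the labels (Blanc et al., 2020; Li et al., 2022; Stéphanovitch and Stromme, 2026) or to the parameters. In particular, Liu et al. (2022) prove that GD with randomly perturbed iterates attains the optimal error for noisy rank one recovery, improving on GD by a factor of $d$.

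Neither line explains the noise of SGD itself. The perturbation of Liu et al. biases the gradient, and this bias is exactly a weight decay term. The gradient of SGD is unbiased. As those authors point out, its noise also comes from the training sample and depends on the iterate, which puts it outside their analysis.

We show that this noise can remove the statistical cost of over-parameterization, and that the benefit appears in the averaged weights. Let $\bar X$ be the average of $N$ consecutive iterates of SGD with step size $\eta$ and batch size $b$, taken after convergence. Over an explicit range of parameters, we prove

$$
\|\bar X\bar X^\top-Y^*\|_{\rm F}^2=\mathcal O_P\left(\frac{\sigma^2}{n}\Big(rd+\frac{d^2}{(1+u)^2}\Big)\right),\qquad u=\frac{N(\eta\sigma)^3\sqrt{nd^3}}{b^2},
$$

and we show that the second term is sharp. Each individual iterate, and each ensemble of the iterates, has error of order at least $\sigma^2d^2/n$. So neither the noise nor the averaging suffices alone.

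The mechanism differs from a preference for flat or low rank minima. SGD converges to the overfitted solutions, which form an orbit of the orthogonal group, and then rotates randomly along this orbit. The directions that fit the observation noise rotate much faster than those that carry the signal. Over a window between these two time scales, the former cancel and the latter add up.

Our work is closely related to Pashakhanloo and Koulakov (2023). Using a diffusion approximation for a linear autoencoder with weight decay, they found that SGD rotates hidden representations at a rate of order $\eta^3$, and that frequent inputs drift more slowly. The idea of this rotational diffusion is theirs. We control it with explicit errors for discrete SGD on a finite sample, and show that averaging turns it into an optimal estimator.

Section 2 describes the model and the algorithm. Section 3 states the main theorem and derives it from five lemmas. Section 4 discusses its scope and further literature. The appendices prove the lemmas.

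**Notations:** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A\circ B$ for the entrywise product. The Frobenius norm is $\|A\|_{\rm F}$, abbreviated to $|A|$ in proofs. The spectral norm is $\|A\|_2$, the entrywise $\ell_1$ norm is $|A|_1$, and $\|A\|_4^4=\|AA^\top\|_{\rm F}^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Model and Algorithm

Let $Y^*\in\mathbb R^{d\times d}$ be positive semidefinite of rank $r\ge1$, with smallest nonzero eigenvalue $\lambda$. We observe

$$
y_i=\langle A_i,Y^*\rangle+\xi_i,\qquad i=1,\dots,n,
$$

where the $A_i$ are symmetric. The training objective is

$$
\mathcal F(X)=\frac1{4n}\sum_{i=1}^n\big(\langle A_i,XX^\top\rangle-y_i\big)^2,\qquad X\in\mathbb R^{d\times d}.
$$

At step $t$, SGD draws a batch $\mathcal I_t$ of $b$ indices uniformly with replacement and updates

$$
X_{t+1}=(I-\eta G_t)X_t,\qquad G_t=\frac1b\sum_{i\in\mathcal I_t}\big(\langle A_i,X_tX_t^\top\rangle-y_i\big)A_i .
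$$

We let $b=\infty$ stand for full batch GD. The estimator is $\bar X\bar X^\top$, where

$$
\bar X=\frac1N\sum_{t=t_0}^{t_0+N-1}X_t .
$$

To describe the benchmark, put

$$
\Gamma=\frac1n\sum_{i=1}^n\xi_iA_i,\qquad Y=Y^*+\Gamma,\qquad s=\sigma\sqrt{d/n}.
$$

To first order, $Y$ is the unconstrained least squares estimate, and $s$ is the order of $\|\Gamma\|_2$. Let $Y_+$ keep the positive eigenvalues of $Y$, and let $Y_r$ keep the $r$ largest. Thus $Y_+$ is the overfitted solution and $Y_r$ is the oracle that knows the rank.

## 3 Convergence Analysis

A single parameter $K\ge d$ bounds all tail parameters and condition numbers.

**Assumption 1 (Isotropic Measurements).** The pairs $(A_i,\xi_i)$ are i.i.d., with $\xi_i$ independent of $A_i$. For all symmetric $M$,

$$
\mathbb E\langle A_i,M\rangle^2=\|M\|_{\rm F}^2,\quad \mathbb E\xi_i=0,\quad \mathbb E\xi_i^2=\sigma^2,\quad \mathbb Ee^{\|A_i\|_{\rm F}/K}\le2,\quad \mathbb Ee^{|\xi_i|/(K\sigma)}\le2 .
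$$

This covers Gaussian matrix sensing and suitably scaled observations of single random entries. It also covers networks with centered quadratic activations, for which $A_i=(z_iz_i^\top-I)/\sqrt2$ with Gaussian $z_i$.

**Assumption 2 (Signal and Initialization).** We have $r\le d/24$ and

$$
10s\le\lambda\le K\sigma,\qquad \|Y^*\|_2\le K\lambda,\qquad (\lambda/K)I\preceq X_0X_0^\top\preceq K\lambda I .
$$

Every invertible $X_0$ is allowed once $K$ is large enough. For $r>d/24$, the overfitted error already has the optimal order.

**Theorem 1 (Error of Averaged SGD).** *For each $\gamma\in(1/2,3/4)$ there is $C_\gamma$ with the following property. Suppose Assumptions 1 and 2 hold and $n\ge K^{C_\gamma}$. Choose $\eta=n^{-\gamma}/\sigma$ and $n^{5/4}\le t_0\le n^{10}$. Choose $N$ and $b$ such that*

$$
\tau:=N(\eta\sigma)^3\sqrt{nd^3}\in[1,K],\qquad u:=\frac{\tau}{b^2}\le\min\Big\{\frac dr,\frac\lambda s\Big\}.
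$$

*With probability at least $1-C/K-Ce^{-cd}$ over the sample, there is an event $\mathcal E$, of probability at least $1-1/n$ over the batches, such that the following hold.*

*(i) On $\mathcal E$, every convex combination $M$ of the matrices $X_tX_t^\top$, $t_0\le t<t_0+N$, satisfies*

$$\|M-Y^*\|_{\rm F}^2\ge c\,\sigma^2d^2/n .$$

*(ii) With the expectation taken over the batches,*

$$
\frac{c\,d}{(1+u)^2}\ \le\ \frac1{s^2}\,\mathbb E\Big[\|\bar X\bar X^\top-Y_r\|_{\rm F}^2\,\mathbf 1_{\mathcal E}\Big]\ \le\ \frac{C\,d}{(1+u)^2}+C\,r\,u\Big(\frac rd+\frac s\lambda\Big).
$$

**Corollary 1 (Optimality and Batch Size).** *In the setting of Theorem 1, let $\mathcal R=\|\bar X\bar X^\top-Y^*\|_{\rm F}^2$.*

*(a) If $u\ge\sqrt{d/r}$, then $\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\le C\sigma^2rd/n$.*

*(b) Along any sequence of problems with $u\sqrt{r/d}\to\infty$ and $u(r/d+s/\lambda)\to0$,*

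$$\mathcal R=(1+o_P(1))\,\sigma^2rd/n,$$

*and the oracle $Y_r$ has the same asymptotic error.*

*(c) If $b\ge\sqrt\tau$ and $r\le cd$, then $\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\ge c\,\sigma^2d^2/n$.*

For example, suppose $\lambda\ge\sqrt d\,s$, which is the signal-to-noise regime of Liu et al. (2022), and take $\tau=\sqrt d$. Batch size one then attains the minimax order for every rank $r\le\sqrt d$, without knowing $r$. Any batch size above $d^{1/4}$ is worse by a factor of order $d/r$, on the same data and with the same step size and window.

**Proof of Theorem 1.** Rescaling $X$, $y$ and $\eta$, we assume $\sigma=1$. Set

$$
\varepsilon=n^{-1/2},\qquad\theta=\eta/\varepsilon,\qquad\chi=\theta^{1/6}+\sqrt\varepsilon/\theta,\qquad M_t=X_tX_t^\top .
$$

We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le(K\log n)^Cy$. We write $x\ll y$ if $x\lesssim n^{-c_\gamma}y$ for some $c_\gamma>0$. For large $C_\gamma$, this gain beats any fixed power of $K\log n$. The range of $\gamma$ gives $\sqrt\varepsilon\ll\theta\ll1$, and hence $\chi\ll1$.

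We condition on the sample and write $\mathbb E_t$ for expectation given the first $t$ batches. All times are at most $n^{11}$. "With overwhelming probability" (w.o.p.) means outside an event of probability $e^{-c\log^2n}$. The event $\mathcal E$ is the intersection of the w.o.p. events below.

We work in an eigenbasis of $Y$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, of which $p$ are positive. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $E=(I_p,0)^\top$, so that $Y_+=E\Lambda E^\top$.

Call an unordered index pair $a=(k,i)$ *fast* if $\min(k,i)\le r$, and *slow* otherwise. Superscripts ${\rm f}$ and ${\rm s}$ denote the corresponding parts of a matrix. Define

$$
h_{ki}=|\lambda_k|+|\lambda_i|,\qquad v_{ki}=\frac{1+\delta_{ki}}{2b},\qquad w_a=\begin{cases}\sqrt{\varepsilon/\lambda},&a\text{ fast},\\ 1,&a\text{ slow}.\end{cases}
$$

**Lemma 1 (Training Sample).** *With probability at least $1-C/K-Ce^{-cd}$, the following hold.*

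*(a) $\|\Gamma\|_2\le3s$ and $\mu:=\min_i|\lambda_i|\ge\varepsilon/K^2$. At least $d/8$ indices $i>r$ have $\lambda_i\ge s/2$.*

*(b) With $\Xi_t=\mathbb E_tG_t-G_t$, we have $G_t=M_t-Y+e_t-\Xi_t$, where $|e_t|\lesssim\varepsilon|M_t-Y^*|$. If $|M_t|\lesssim1$, then $|G_t|\lesssim1$. If $|M_t-Y^*|\lesssim\sqrt\varepsilon$, then*

$$\mathbb E_t[G_{t,a}G_{t,a'}]=v_a\delta_{aa'}+\tilde O(\varepsilon),$$

*and the same formula holds for $\Xi_t$.*

By Weyl's inequality, $\lambda_i\in[\lambda/2,2K\lambda]$ for $i\le r$, and $|\lambda_i|\le3s$ for $i>r$. Therefore

$$
\varepsilon\lesssim h_aw_a^2\lesssim\varepsilon\quad\text{for all }a. \tag{1}
$$

We first show that SGD reaches the overfitted orbit and stays there. Let $D_t=M_t-Y_+$. A bar denotes an average over the window.

**Lemma 2 (Convergence to the Orbit).** *There are adapted matrices $Q_t\in\mathbb R^{p\times d}$ with orthonormal rows such that, w.o.p. throughout the window,*

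$$
X_t=E\Lambda^{1/2}Q_t+\tilde O(\sqrt\eta),\qquad |D_t^{\rm s}|\lesssim\varepsilon\sqrt\theta,\qquad|\bar D^{\rm f}|\lesssim\eta .
$$

Next we describe the motion of $Q_t$. For $i,j\le p$, define

$$
\rho_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad
\kappa_{ij}=2\rho_{ij}^2\sum_{k=1}^d\frac{v_{ki}v_{kj}}{h_{ki}+h_{kj}}\quad(i\ne j).
$$

Put $\kappa_{ii}=0$, $\kappa_i=\frac12\sum_j\kappa_{ij}$ and $\mathcal K=\operatorname{diag}(\kappa_i)$.

**Lemma 3 (Rotational Diffusion).** *Let $L=\lceil\eta^{-2}\theta^{1/3}\rceil$ and $\beta=\theta^{4/3}$. For $t\le t'\le t+L$ in the window, we have $Q_{t'}=(I+F_{t'})Q_t$, where $|F_{t',ij}|\lesssim w_{ij}\sqrt\beta$ w.o.p. Moreover, w.o.p., $F=F_{t+L}$ satisfies*

$$
\begin{aligned}
\mathbb E_tF_{ij}&=-L\eta^3\kappa_i\delta_{ij}+\tilde O(w_{ij}\beta\chi),\\
\mathbb E_t[F_{ij}F_{kl}]&=L\eta^3\kappa_{ij}(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})+\tilde O(w_{ij}w_{kl}\beta\chi).
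\end{aligned}
$$

Row $i$ thus forgets its direction after about $1/(\eta^3\kappa_i)$ steps. For a typical noise eigenvalue, the window contains order $u$ such periods. Let $X^{(1)}$ denote the first $r$ rows of $X$, let $X^{(2)}$ denote the rest, and put $\zeta=u(r/d+s/\lambda)\le2$.

**Lemma 4 (The Signal Stays).** *For every $t$ in the window,*

$$\mathbb E\big[\|X^{(1)}_t-X^{(1)}_{t_0}\|_4^4\mathbf 1_{\mathcal E}\big]\le Crs^2\zeta^2+\tilde O(\varepsilon^2\chi).$$

**Lemma 5 (The Fitted Noise Cancels).**

$$\frac{c\,ds^2}{(1+u)^2}\le\mathbb E\big[\|\bar X^{(2)}\|_4^4\mathbf 1_{\mathcal E}\big]\le\frac{C\,ds^2}{(1+u)^2}.$$

We now prove (i). By Lemmas 1 and 2, the slow block of $M$ has at least $d/8$ eigenvalues above $s/3$. The slow block of $Y^*$ has rank at most $d/24$. The Eckart–Young theorem gives $|M-Y^*|^2\ge(d/12)(s/3)^2$.

For (ii), write $\bar X\bar X^\top=\bar M-\Sigma$, where $\Sigma=N^{-1}\sum_t(X_t-\bar X)(X_t-\bar X)^\top$. Lemma 2 gives $\bar M^{\rm f}=Y_r+\tilde O(\eta)$. Hence

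$$
|\bar X\bar X^\top-Y_r|^2=\|\bar X^{(2)}\|_4^4+|\Sigma^{\rm f}+\tilde O(\eta)|^2 .
$$

Lemma 5 bounds the first term from both sides. For the second, partition $\Sigma$ into blocks of sizes $r$ and $d-r$. Since

$$\Sigma_{11}\preceq\frac1N\sum_t(X_t^{(1)}-X_{t_0}^{(1)})(X_t^{(1)}-X_{t_0}^{(1)})^\top,$$

Lemma 4 and Jensen's inequality give $\mathbb E[|\Sigma_{11}|^2\mathbf 1_{\mathcal E}]\le Crs^2\zeta^2+\tilde O(\varepsilon^2\chi)$.

Also $\Sigma\succeq0$ and $\Sigma_{22}\preceq\bar M_{22}\preceq4sI$, so

$$|\Sigma_{12}|^2\le4s\operatorname{tr}\Sigma_{11}\le4s\sqrt r\,|\Sigma_{11}|.$$

The second term therefore contributes at most $Crs^2\zeta+\tilde O(\varepsilon^2\sqrt\chi)$. The last error is absorbed, because $ds^2/(1+u)^2\ge\varepsilon^2/4$. ∎

### 3.1 Martingale Tools

The following elementary lemma controls the trajectory.

**Lemma 6 (Drift).** *Let $q\in[0,1]$. Both statements hold w.o.p., for all $t$ up to any stopping time before which their hypotheses hold.*

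*(a) Suppose $x_{t+1}=(1-q)x_t+f_t+\nu_t$, where $|f_t|\le f$ and the $\nu_t$ are martingale differences bounded by $\phi$. With $t_q=\min(t,1/q)$,*

$$|x_t-(1-q)^tx_0|\le ft_q+\phi\sqrt{t_q}\log n .$$

*(b) Suppose $V_t\ge0$, $V_*>0$ and $|V_{t+1}-V_t|\le\phi\max(V_t,V_*)$. Suppose also that $\mathbb E_tV_{t+1}\le(1-q)V_t$ whenever $V_t\ge V_*$. If $\phi^2\log^2n\le q$, then*

$$V_t\le4\max(e^{-qt/2}V_0,V_*).$$

We run each recursion until one of the bounds used to derive it first fails. Lemma 6 then shows that w.o.p. this never happens. Auxiliary processes are frozen at that time, so they are polynomially bounded. By Markov's inequality, a w.o.p. estimate can then be used inside a conditional expectation, w.o.p. at an additive cost $e^{-c\log^2n}$. We suppress these costs.

For the sharp dependence on $d$, we use the noncommutative Burkholder–Rosenthal inequality (Junge and Xu, 2003). For matrix martingale differences $\nu_l$, with $\mathbb E_l$ conditioning on their past, it states that

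$$
\mathbb E\Big\|\sum_l\nu_l\Big\|_4^4\le C\Big(\mathbb E\Big|\sum_l\mathbb E_l\nu_l\nu_l^\top\Big|^2+\mathbb E\Big|\sum_l\mathbb E_l\nu_l^\top\nu_l\Big|^2+\sum_l\mathbb E\|\nu_l\|_4^4\Big). \tag{2}
$$

## 4 Discussions

**Weight Averaging and Ensembling:** Weight averaging is often viewed as a cheap approximation to ensembling (Izmailov et al., 2018). Theorem 1 separates the two by a factor of order $d/r$, in favor of weight averaging. Their difference is the covariance $\Sigma$ of the iterates, and the noise of SGD shapes $\Sigma$ to match the fitted observation noise.

**Averaging Beyond the Empirical Minimizer:** In regular problems, averaged SGD has the same first order behavior as the empirical risk minimizer (Polyak and Juditsky, 1992). Here it is far more accurate than the minimizers around which it fluctuates. Neu and Rosasco (2018) obtain ridge-like regularization by giving weight to early iterates. Our window contains only iterates that have already overfitted.

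**Scope:** The sample size and the window are polynomial, and we have not optimized the exponent $C_\gamma$. As in Liu et al. (2022), the model is over-parameterized relative to the signal and does not interpolate the data. Unlike them, we need many measurements per entry. For $10s\le\lambda<s\sqrt{d/r}$, the choice $u=\lambda/s$ gains a factor of order $(\lambda/s)^2$ over the iterates, which falls short of the minimax order. The proof uses isotropy to rule out a systematic rotation of the signal. We leave anisotropic designs and rectangular or deep factorizations open.

**Related Literature:** Pesme et al. (2021) prove a benefit of sampling noise for diagonal linear networks, through a change in the interpolant that is selected. Stéphanovitch and Stromme (2026) prove recovery from large initialization in the interpolating regime, for noiseless measurements and injected label noise. Wei et al. (2026) show that averaging Langevin iterates emulates landscape smoothing in single-index models and tensor PCA. Their result also requires both noise and averaging, but their noise is injected and serves to find a hidden direction.

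## References

- Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Blanc, G., Gupta, N., Valiant, G. and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.
- Ding, L., Qin, Z., Jiang, L., Zhou, J. and Zhu, Z. (2022). A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675.
- Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D. and Wilson, A. G. (2018). Averaging weights leads to wider optima and better generalization. arXiv:1803.05407.
- Junge, M. and Xu, Q. (2003). Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.* 31.
- Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
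- Keskar, N., Mudigere, D., Nocedal, J., Smelyanskiy, M. and Tang, P. (2017). On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*.
- Li, Y., Ma, T. and Zhang, H. (2018). Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*.
- Li, Z., Wang, T. and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Liu, T., Li, Y., Zhou, E. and Zhao, T. (2022). Noise regularizes over-parameterized rank one matrix recovery, provably. arXiv:2202.03535.
- Neu, G. and Rosasco, L. (2018). Iterate averaging as regularization for stochastic gradient descent. *COLT*.
- Pashakhanloo, F. and Koulakov, A. (2023). Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*.
- Pesme, S., Pillaud-Vivien, L. and Flammarion, N. (2021). Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. *NeurIPS*.
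- Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Stéphanovitch, A. and Stromme, A. (2026). Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581.
- Wegner, F. (1981). Bounds on the density of states in disordered systems. *Z. Phys. B* 44.
- Wei, S., Damian, A. and Lee, J. D. (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
- Zhuo, J., Kwon, J., Ho, N. and Caramanis, C. (2021). On the computational and statistical complexity of over-parameterized matrix sensing. arXiv:2102.02756.

## A Proof of the Basic Tools

### A.1 Proof of Lemma 6

Part (a) follows by unrolling the recursion and applying the Azuma–Hoeffding inequality.

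For (b), put $\nu_t=(V_{t+1}-\mathbb E_tV_{t+1})/V_t$ if $V_t\ge V_*$, and $\nu_t=0$ otherwise. Conditionally, $\nu_t$ lies in an interval of length $2\phi$. Hence, w.o.p., for all $t'<t$,

$$\sum_{j=t'}^{t-1}\nu_j\le\phi\sqrt{t-t'}\log n\le\tfrac12+\tfrac q2(t-t').$$

If $V_j\ge V_*$ on $[t',t)$, then $V_{j+1}\le(1-q+\nu_j)V_j$ there. It follows that $V_t\le e^{1/2-q(t-t')/2}V_{t'}$. A maximal interval of this kind starts either at time zero or with $V_{t'}\le2V_*$. ∎

### A.2 Coordinates Near the Orbit

Following Katzenberger (1991) and Li et al. (2022), we track the point to which gradient flow would send the iterate. The curvatures $h_a$ range from order $\varepsilon$ to order $\lambda$, so we need bounds that do not depend on their ratios.

Let $\mathbb S$ be the space of complex $d\times p$ matrices whose top $p\times p$ block is symmetric. Put $M(S)=(E+S)\Lambda(E+S)^\top$. Below, $H$ is a complex symmetric $d\times d$ matrix, and transposes involve no conjugation.

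**Lemma 7 (Uniform Coordinates).** *There are maps $g(S)\in\mathbb C^{p\times p}$, $\mathcal S(S,H)\in\mathbb S$ and $\mathcal W(S,H)=-\mathcal W(S,H)^\top$, real on real arguments. They are holomorphic and bounded by $C$ on $|S|_1+|H|_1<c$, where for $g$ we measure $g-I$. They have the following properties.*

*(a) $g(0)=I$ and $g\Lambda g^\top=\Lambda$. With $\mathcal X(S)=(E+S)g(S)^{-1}\Lambda^{1/2}$,*

$$(I+H)\mathcal X(S)=\mathcal X(\mathcal S(S,H))\exp\big(\rho\circ\mathcal W(S,H)\big).$$

*If $B$ is real and $|B-E|_1<c$, then $B\Lambda^{1/2}=\mathcal X(S)Q$ with $Q$ orthogonal and $|S|_1\le C|B-E|_1$.*

*(b) $\mathcal S(S,0)=S$, and the linear part of $\mathcal S$ is $S+HE$. The map*

$$\mathcal U(S)=\partial_H\mathcal S(S,0)[Y-M(S)]$$

*vanishes at zero and has linear part $-h\circ S$.*

*(c) $\mathcal W(S,0)=0$ and $\partial_H\mathcal W(S,0)[Y-M(S)]=0$. The map $\mathcal W$ has no linear part, and its bilinear part is*

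$$\mathcal B_{ij}(S,H)=\sum_{k=1}^d\frac{2\,(h_{kj}S_{kj}H_{ki}-h_{ki}S_{ki}H_{kj})}{h_{ki}+h_{kj}}.$$

*(d) Let $\varsigma\in\{\pm1\}^d$. Multiplying each variable with index $(k,i)$ by $\varsigma_k\varsigma_i$ multiplies the $(k,i)$ entries of $\mathcal S$, $\mathcal U$ and $\mathcal W$ by $\varsigma_k\varsigma_i$.*

*(e) The fast entries of $g(S)-I$ vanish when $S^{\rm f}=0$. No Taylor monomial of a slow entry of $\mathcal S$ has exactly one fast factor. For $i,j\le r$, every monomial of $\mathcal W_{ij}$ has at least two fast factors.*

*Proof.* We use the submultiplicative norm $|\cdot|_1$. All $O(\cdot)$ constants in this proof are absolute.

**A chart.** For antisymmetric $\omega$, put $\pi(\omega)_{ij}=\lambda_i\omega_{ij}/(\lambda_i+\lambda_j)$. These matrices form the Lie algebra of the group $\{g:g\Lambda g^\top=\Lambda\}$, and

$$\pi(\omega)-\pi(\omega)^\top=\omega,\qquad|\pi(\omega)|_1\le|\omega|_1,\qquad\Lambda^{-1/2}\pi(\omega)\Lambda^{1/2}=\rho\circ\omega .$$

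Consider $\Phi(S,\omega)=(E+S)e^{\pi(\omega)}$. The inverse of its derivative at zero sends $B$ to $\omega=E^\top B-B^\top E$ and $S=B-E\pi(\omega)$. It has norm at most five. Thus $\Phi$ has a holomorphic inverse near $E$, with absolute radius and bounds. Define

$$(\mathcal S,\mathcal A)=\Phi^{-1}\big((I+H)(E+S)\big).$$

Comparing Taylor terms shows that $\mathcal S$ has linear part $S+HE$ and that $\mathcal A$ starts with $E^\top HS-S^\top HE$.

**The flow.** With $X=B\Lambda^{1/2}$, gradient flow for $\frac14|XX^\top-Y|^2$ is $\dot B=(Y-B\Lambda B^\top)B$. At $B=E+S$, this vector field is

$$\mathcal V(S)=-h\circ S+O(|S|_1|h\circ S|_1),$$

because every nonlinear term contains $S\Lambda$ or its transpose, and $|S\Lambda|_1\le|h\circ S|_1$.

Applying $D\Phi(S,0)^{-1}$ gives $\mathcal V=\mathcal U+(E+S)\pi(\omega(S))$. Both $\mathcal U+h\circ S$ and $\omega(S)$ are $O(|S|_1|h\circ S|_1)$. This proves (b).

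The flow is therefore $B(t)=(E+S(t))g_t$, where

$$\dot S=\mathcal U(S),\qquad\dot g_t=\pi(\omega(S))g_t,\qquad g_0=I.$$

For small complex $S(0)$, we have $\frac d{dt}|S|_1\le-\frac12|h\circ S|_1$. Hence $S(t)\to0$ exponentially, and

$$\int_0^\infty|\omega(S(t))|_1\,dt\le C|S(0)|_1^2 .$$

So $g_t$ converges uniformly to a holomorphic limit $g(S(0))=e^{\pi(\psi(S(0)))}$, with $|\psi(S)|_1\le C|S|_1^2$. Define $\mathcal W$ by

$$e^{\pi(\mathcal W)}=g(\mathcal S)\,e^{\pi(\mathcal A)}\,g(S)^{-1}.$$

This gives (a). The limit of the flow is constant along each trajectory, which gives $\partial_H\mathcal W(S,0)[Y-M(S)]=0$.

**The bilinear term.** Since $(E+S)^\top\mathcal V$ is symmetric,

$$E^\top\mathcal V-\mathcal V^\top E=\mathcal V^\top S-S^\top\mathcal V.$$

Hence $\omega_{ij}(S)$ starts with $\sum_k(h_{kj}-h_{ki})S_{ki}S_{kj}$. Integrating along the linearized flow shows that $\psi_{ij}(S)$ starts with

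$$\sum_k\frac{h_{kj}-h_{ki}}{h_{kj}+h_{ki}}S_{ki}S_{kj}.$$

To second order, $\mathcal W=\psi(S+HE)-\psi(S)+\mathcal A$. This proves (c).

**Symmetries.** The construction commutes with conjugation by diagonal sign matrices, which gives (d). If $S$ and $H$ are block diagonal, with first block of size $r$, then the construction acts on the two blocks separately. Flipping the first $r$ signs shows that entries in the diagonal blocks are even in the off-diagonal block variables. Together with the absence of linear terms in $\mathcal W$, these two facts give (e). ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). It states that a sum of independent centered vectors $\nu_i\in\mathbb R^k$ can be coupled within $3\delta$ of a Gaussian vector with the same covariance. The failure probability is at most $CB(1+|\log B|/k)$, where $B=k\delta^{-3}\sum_i\mathbb E|\nu_i|^3$.

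Thus, except with probability $1/K$, we have

$$|\Gamma/\varepsilon-\mathsf G|\le n^{-1/10}, \tag{3}$$

where $\mathsf G$ is a standard Gaussian vector in the space of symmetric matrices.

Except with probability $Ce^{-cd}$, we have $\|\mathsf G\|_2\le2\sqrt d$, and at least $d/6$ eigenvalues of $\mathsf G$ exceed $\sqrt{d/2}$. This follows from the semicircle law and Gaussian concentration (Anderson et al., 2010).

The diagonal entries of $\mathsf G$ are independent with bounded density. Wegner's estimate (Wegner, 1981) therefore bounds the expected number of eigenvalues of $Y^*/\varepsilon+\mathsf G$ in $[-x,x]$ by $Cdx$. Take $x=2/K^2$. Since $Y\succeq\Gamma$ and $d/6-r\ge d/8$, part (a) follows.

Next use the tail bounds and Chebyshev's inequality. Except with probability $C/K$, all $A_i$ and $\xi_i$ are $\tilde O(1)$, and the empirical means of $A^{\otimes2}$, $\xi A^{\otimes3}$ and $\xi^2A^{\otimes2}$ are within $\tilde O(\varepsilon)$ of their expectations. These expectations are the identity, zero and the identity, in any orthonormal basis.

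One sample contributes $(\langle A_i,M_t-Y^*\rangle-\xi_i)A_i$ to the batch average $G_t$. Expanding its first two moments gives (b). ∎

### B.2 Proof of Lemma 2

Primes denote the next iterate. Put $H_t=-\eta G_t$ and $\delta_t=|e_t|+\eta$. Blocks in this proof have sizes $p$ and $d-p$. Define

$$J=M_{11}^{-1},\qquad Z=M_{21}J,\qquad W=M_{22}-M_{21}JM_{12},\qquad\tilde J=\Lambda^{1/2}J\Lambda^{1/2}.$$

**Step 1: Boundedness.** While $\operatorname{tr}M\lesssim\lambda$, we have

$$\mathbb E_t\operatorname{tr}M'\le\Big(1-2\eta\big(\tfrac1d\operatorname{tr}M-\|Y\|_2\big)+\tilde O(\eta\delta_t)\Big)\operatorname{tr}M,\qquad\delta_t\ll\lambda.$$

Apply Lemma 6(b) with $V_*=4dK\lambda$, $q=\eta\lambda$ and $\phi\lesssim\eta$. It gives $\operatorname{tr}M_t\lesssim\lambda$ for all $t$. In particular, $|H_t|\lesssim\eta$, and $M_t$ stays invertible.

**Step 2: The initial phase.** We find a deterministic time $t_1\le1/(\eta\varepsilon)$ such that

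$$
\begin{gathered}
|Z|+|W||J|+|\tilde J|\lesssim1\quad\text{at time }t_1,\\
\delta_t\ll\varepsilon\quad(t\ge t_1),\qquad\delta_t\lesssim\varepsilon\sqrt\theta\quad(t\ge2/(\eta\varepsilon)).
\end{gathered}\tag{4}
$$

Note that $n^{-1/8}\le\sqrt\theta$. If $\lambda\le n^{-1/8}$, then $t_1=0$ works by Step 1 and Assumption 2.

Otherwise, put $\ell=n^{1/16}$, $t_1=\lceil\ell/(\eta\lambda)\rceil$ and $\Delta=M-Y_r$. Since $\mathbb E_tG_t=\Delta_t+\tilde O(\varepsilon)$,

$$M'^{-1}=(I-\eta Y_r)M^{-1}(I-\eta Y_r)+2\eta I-\eta(\Xi M^{-1}+M^{-1}\Xi)+\tilde O(\eta\varepsilon|M^{-1}|).$$

Let $R_t$ solve this recursion without its last two terms, starting from $R_0=M_0^{-1}$. Then $R_t\succeq I/(2K\lambda)$ and $|R_t|\lesssim\ell/\lambda$ for $t\le t_1$. Applying Lemma 6(a) to each entry gives

$$\lambda|M_t^{-1}-R_t|\lesssim\ell^2\varepsilon/\lambda+\ell^{3/2}\sqrt{\eta/\lambda}\lesssim1/\ell .$$

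Up to $\tilde O(\eta)$, the matrix $R_{t_1}$ has fast part $\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_r^{-1},0,\dots,0)$ and slow block $R_0^{\rm s}+2\eta t_1I$. Hence $|\Delta_{t_1}|\lesssim\lambda/\ell$. The first line of (4) follows from

$$W^{-1}=(M^{-1})_{22},\qquad J\preceq(M^{-1})_{11},\qquad Z=-W(M^{-1})_{21}.$$

If $|\Delta|\le c\lambda$, then $\Delta^{\rm s}\succeq0$ implies

$$\operatorname{tr}(\Delta M\Delta)=\operatorname{tr}(\Delta Y_r\Delta)+\operatorname{tr}\Delta^3\ge\Big(\frac\lambda4-C|\Delta|\Big)|\Delta^{\rm f}|^2+\operatorname{tr}(\Delta^{\rm s})^3\gtrsim|\Delta|^3 .$$

For $V=|\Delta|^2$, we also have

$$\mathbb E_tV'=V-4\eta\operatorname{tr}(\Delta M\Delta)+\tilde O(\eta\varepsilon\lambda\sqrt V+\eta^2\lambda^2).$$

Apply Lemma 6(b) with $V_*=\lambda^2n^{-1/4}$, $q\gtrsim\eta\lambda n^{-1/8}$ and $\phi\lesssim\eta n^{1/8}$. Its hypotheses hold because $\lambda>n^{-1/8}$ and $\theta\ll1$. We obtain $|\Delta_t|\lesssim n^{-1/16}$ for $t\ge t_1$, and $|\Delta_t|\lesssim n^{-1/8}$ for $t\ge2/(\eta\varepsilon)$. This proves (4).

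**Step 3: Fitting the noise.** Put

$$\Theta=H_{11}+H_{12}Z,\qquad\hat Z=(Z+H_{21}+H_{22}Z)(I+\Theta)^{-1},\qquad\Psi=I+H_{22}-\hat ZH_{12}.$$

The update $M'=(I+H)M(I+H)$ is exactly

$$
\begin{aligned}
J'^{-1}&=(I+\Theta)J^{-1}(I+\Theta)^\top+H_{12}WH_{21},\\
Z'&=\hat Z+\Psi WH_{21}J',\\
W'&=\Psi(W-WH_{21}J'H_{12}W)\Psi^\top .
\end{aligned}
$$

Substitute $H=\eta(Y-M+\Xi-e)$, and write $\Theta^\circ=\Xi_{11}+\Xi_{12}Z$. While $|Z|+|W||J|\lesssim1$, we get

$$
\begin{aligned}
J'&=J-\eta(\Lambda J+J\Lambda-2I-2Z^\top Z)-\eta(\Theta^{\circ\top}J+J\Theta^\circ)+\tilde O(\eta\delta_t|J|),\\
\mathbb E_tZ'&=Z+\eta(Y_{22}Z-Z\Lambda-2WZ)+\tilde O(\eta\delta_t),\\
\mathbb E_t\operatorname{tr}W'&=\operatorname{tr}W+2\eta\operatorname{tr}\big((Y_{22}-W)W\big)+\tilde O(\eta\delta_t\operatorname{tr}W).
\end{aligned}\tag{5}
$$

The increments of $Z$, and the relative increments of $\operatorname{tr}J$ and $\operatorname{tr}W$, are $\tilde O(\eta)$. Recall that $\Lambda\succeq\mu I$, $Y_{22}\preceq-\mu I$ and $\delta_t\ll\mu$. We can therefore use Lemma 6(b) from time $t_1$, with $q=\eta\mu$ and $\phi\lesssim\eta$.

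First apply it to $|Z|^2$ with $V_*=1$. Next, $V=\operatorname{tr}W\operatorname{tr}J$ satisfies

$$\mathbb E_tV'\le(1-3\eta\mu)V+2\eta\,(d+|Z|^2-V/d)\operatorname{tr}W,$$

so the lemma applies to $V$ with some $V_*\lesssim1$. Together, these two bounds keep $|Z|+|W||J|\lesssim1$ for all $t\ge t_1$.

Applying the lemma to $\operatorname{tr}W$ with $V_*=n^{-100}$ gives $\operatorname{tr}W\le n^{-99}$ after $\tilde O(1/(\eta\varepsilon))$ steps. Lemma 6(a), applied to the entries of $Z$, then gives $|Z|\lesssim\sqrt\theta$ after another such period.

By (5), the $(i,j)$ entry of $\tilde J-I$ satisfies Lemma 6(a) with

$$q=\eta h_{ij},\qquad f\lesssim\eta h_{ij}\big(|Z|^2+|\tilde J|\delta_t/\varepsilon\big),\qquad\phi\lesssim\eta|\tilde J|\sqrt{h_{ij}/\varepsilon}.$$

Starting at $t_1$, this shows that $|\tilde J|\lesssim1$ persists. Restarting once $|Z|$ and $\delta_t/\varepsilon$ are $\tilde O(\sqrt\theta)$, it gives $|\tilde J-I|\lesssim\sqrt\theta$ after one more period. In particular, $|D|\lesssim\lambda\sqrt\theta$.

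**Step 4: The fast entries.** Direct expansion gives

$$D'=D-\eta(h\circ D+2D^2)+\eta(\Xi M+M\Xi)+\tilde O(\eta\lambda\delta_t). \tag{6}$$

Here $|(D^2)^{\rm f}|\le C|D||D^{\rm f}|\ll\lambda|D^{\rm f}|$ and $\delta_t\lesssim\sqrt{\eta\lambda}$. Apply Lemma 6(b) to $|D^{\rm f}|^2$ with

$$q=\eta\lambda/2,\qquad V_*=\eta\lambda(K\log n)^C,\qquad\phi\lesssim\eta\lambda/\sqrt{V_*}.$$

For a large enough exponent in $V_*$, it gives $|D^{\rm f}|\lesssim\sqrt{\eta\lambda}$. All waiting times so far sum to $\tilde O(1/(\eta\varepsilon))\ll n^{5/4}\le t_0$.

**Step 5: Passing to the coordinates.** Let $\Pi_t$ project onto the span of the first $p$ rows of $X_t$. Then $|X_t(I-\Pi_t)|^2=\operatorname{tr}W_t\le n^{-99}$.

In one step, those rows are multiplied by an invertible matrix and perturbed by at most $n^{-49}$. Their least singular value is $\gtrsim\sqrt\varepsilon$, and $N\le n^2$. Summing the changes in $\Pi_t$ gives $|X_t(I-\Pi_{t_0})|\le n^{-40}$ in the window.

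We may therefore replace $X_t$ by $X_t\Pi_{t_0}$. This matrix has rank $p$ and obeys the same linear update. Its Gram matrix differs from $M_t$ by at most $n^{-80}$, which we absorb into $e_t$.

Write $\tilde J^{-1}=UU^\top$, with $U$ lower triangular and $|U-I|\lesssim\sqrt\theta$. Then $M=B\Lambda B^\top$ for

$$B=\binom IZ\Lambda^{1/2}U\Lambda^{-1/2}.$$

Since the $\lambda_i$ decrease and $U$ is lower triangular, $|B-E|\lesssim\sqrt\theta$. Lemma 7(a) gives $X_t=\mathcal X(S_t)Q_t$ with $|S_t|\lesssim\sqrt\theta$.

A small real $S$ is determined by $M(S)$, because $P\Lambda P=M_{11}$ has only one positive definite solution $P$. Consequently,

$$S_{t+1}=\mathcal S(S_t,H_t),\qquad Q_{t+1}=e^{\Omega_t}Q_t,\qquad\Omega_t=\rho\circ\mathcal W(S_t,H_t). \tag{7}$$

For $i\le r$, we have $D_{ki}=(\lambda_i+\max(\lambda_k,0))S_{ki}+\tilde O(\lambda|S||S^{\rm f}|)$. Step 4 thus gives $|S^{\rm f}|\lesssim\sqrt{\eta/\lambda}$. Expanding $M(S)$, we conclude that

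$$
|S_{t,a}|\lesssim w_a\sqrt\theta,\quad|D_t^{\rm s}|\lesssim\varepsilon\sqrt\theta,\quad|D_t|\lesssim\sqrt{\eta\lambda},\quad|M_t-Y^*|\lesssim\sqrt\eta,\quad|e_t|\lesssim\varepsilon\sqrt\eta. \tag{8}
$$

By Lemma 7(e) and (8), $\mathcal X(S_t)=E\Lambda^{1/2}+\tilde O(\sqrt\eta)$.

Finally, sum a fast entry of (6) over the window and divide by $N\eta h_a$. Since $N\gtrsim\varepsilon/\eta^3$,

$$|\bar D_a|\lesssim\frac{\sqrt{\eta\lambda}}{N\eta\lambda}+\eta+\frac1{\sqrt N}\lesssim\eta .\qquad∎$$

### B.3 Proof of Lemma 3

**Step 1: Fluctuations off the orbit.** Put $z_a=S_a/w_a$. On the complex polydisc $|z_a|\le c/d^2$, we have $|(Y-M(S))_a|\lesssim\varepsilon/w_a$.

By Lemma 7(e), the derivative of a slow entry of $\mathcal S$ in a fast entry of $H$, taken at $H=0$, is $\tilde O(\sqrt{\varepsilon/\lambda})$ on this polydisc. Hence $|\mathcal U_a|\lesssim\varepsilon/w_a\lesssim h_aw_a$. Cauchy's estimates give

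$$\mathcal U_a=h_aw_a\big(-z_a+P_a(z)+\tilde O(|z|^3)\big),$$

where $P_a$ is a quadratic form with coefficients $\tilde O(1)$.

Expand the first equation of (7) to second order in $H_t$. Using Lemma 1(b), (1), (8) and $\sqrt\eta\le\theta^{3/2}$, we obtain

$$
z_{t+1,a}=(1-\eta h_a)z_{t,a}+\eta h_a\big(P_a(z_t)+\theta k_a+\tilde O(\theta^{3/2})\big)+\frac\eta{w_a}(\Xi_{t,a}+\nu_{t,a}). \tag{9}
$$

Here the $\nu_{t,a}=\tilde O(\sqrt\theta)$ are martingale differences, and the $k_a=\tilde O(1)$ are constants. If $a$ is off-diagonal, Lemma 7(d) shows that $k_a=0$ and that $P_a$ contains no squares.

Let $L_0=\lceil\log^2n/(\eta\mu)\rceil\lesssim\theta/\eta^2$. For $t'\ge t+L_0$, equation (9) and Lemma 6(a) give

$$z_{t',a}=\frac\eta{w_a}\sum_{j=t}^{t'-1}(1-\eta h_a)^{t'-1-j}\,\Xi_{j,a}+\tilde O(\theta).$$

Summing the geometric series of covariances yields

$$
\mathbb E_t[S_{t',a}S_{t',a'}]=\delta_{aa'}\frac{\eta v_a}{2h_a}+\tilde O(w_aw_{a'}\theta^{3/2}). \tag{10}
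$$

For off-diagonal $a$, substituting (10) into (9) gives $\mathbb E_tz_{t',a}=\tilde O(\theta^{3/2})$ when $t'\ge t+2L_0$.

Now let $f$ be holomorphic and $\tilde O(1)$ on the polydisc, and odd under one of the sign changes in Lemma 7(d). Its Taylor series has no constant, no linear term in a diagonal variable, and no term $z_a^2$. Therefore

$$
|f(z_{t'})|\lesssim\sqrt\theta,\qquad|\mathbb E_tf(z_{t'})|\lesssim\theta^{3/2}\quad(t'\ge t+2L_0). \tag{11}
$$

**Step 2: One step along the orbit.** Unless both $i,j\le r$, we have $\rho_{ij}\lesssim w_{ij}$. If both $i,j\le r$, Lemma 7(e) supplies a fast factor of $S$ in every monomial that is linear in $H$. In either case,

$$
\begin{gathered}
\Omega_{t',ij}=\rho_{ij}\mathcal B_{ij}(S_{t'},H_{t'})+\tilde O(w_{ij}\eta\theta),\\
|\Omega_{t',ij}|\lesssim w_{ij}\eta\sqrt\theta,\qquad\rho_{ij}|\partial_H\mathcal W_{ij}(S_{t'},0)|\lesssim w_{ij}\sqrt\theta .
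\end{gathered}
$$

The $2d$ monomials of $\mathcal B_{ij}$ are distinct, and different pairs $\{i,j\}$ share no monomial. By (10) and Lemma 1(b), the $k$th summand of $\mathcal B_{ij}$ has leading second moment

$$\eta^3v_{ki}v_{kj}\frac{2h_{kj}+2h_{ki}}{(h_{ki}+h_{kj})^2}.$$

Thus, for $t'\ge t+L_0$,

$$
\mathbb E_t[\Omega_{t',ij}\Omega_{t',kl}]=\eta^3\kappa_{ij}(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})+\tilde O(w_{ij}w_{kl}\eta^2\theta^{3/2}). \tag{12}
$$

In $\mathbb E_{t'}\Omega_{t'}$, the first order contribution of $Y-M_{t'}$ vanishes by Lemma 7(c). The contribution of $e_{t'}$ is

$$\tilde O(w_{ij}\sqrt\theta\,\eta\varepsilon\sqrt\eta)=\tilde O(w_{ij}\eta^2\sqrt\varepsilon).$$

The covariance error in Lemma 1(b) and the third order terms contribute $\tilde O(\eta^2\varepsilon)$, which obeys the same bound. Hence

$$
\mathbb E_{t'}\Omega_{t',ij}=w_{ij}\eta^2\big(f_{ij}(z_{t'})+\tilde O(\sqrt\varepsilon)\big),\qquad f_{ij}=\frac{\rho_{ij}}{2w_{ij}}\sum_av_a\,\partial^2_{H_a}\mathcal W_{ij}(S,0). \tag{13}
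$$

The function $f_{ij}$ is odd under flipping the sign of index $i$. It is $\tilde O(1)$ on the polydisc: when $i,j\le r$, oddness forces a fast factor into each monomial. So (11) applies to it.

**Step 3: A block of steps.** The norm $\|F\|_w=\sum_{ij}|F_{ij}|/w_{ij}$ is submultiplicative, since $w_{ik}w_{kj}\le w_{ij}$. Matrix errors in this step are measured in this norm. We have $F_t=0$ and

$$F_{t'+1}-F_{t'}=(e^{\Omega_{t'}}-I)(I+F_{t'}).$$

The factor $e^{\Omega_{t'}}-I$ is $\tilde O(\eta\sqrt\theta)$, and its conditional mean is $\tilde O(\eta^2\sqrt\theta)$. Since $L\eta^2\theta\le2\beta$, Lemma 6(a) gives $\|F_{t'}\|_w\lesssim\sqrt\beta$. A second application gives

$$F_{t+L}=\sum_{t'}(\Omega_{t'}-\mathbb E_{t'}\Omega_{t'})+\tilde O(\theta^{5/6}).$$

Now $\theta^{5/6}=\sqrt\beta\,\theta^{1/6}$ and $L_0/L\lesssim\theta^{2/3}$. Orthogonality of martingale differences and (12) therefore prove the second moment formula.

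For the mean, write

$$\mathbb E_tF_{t+L}=\sum_{t'}\mathbb E_t\Omega_{t'}+\frac12\sum_{t'}\mathbb E_t\Omega_{t'}^2+\sum_{t'}\mathbb E_t\big[\mathbb E_{t'}(e^{\Omega_{t'}}-I)F_{t'}\big]+\tilde O(L\eta^3\theta^{3/2}).$$

By (11) and (13), the first sum is

$$\tilde O\big(L_0\eta^2\sqrt\theta+L\eta^2(\theta^{3/2}+\sqrt\varepsilon)\big)=\tilde O(\beta\chi).$$

By (12), the second term is $-L\eta^3\mathcal K+\tilde O(\beta\chi)$. The third is $\tilde O(L\eta^2\sqrt{\theta\beta})=\tilde O(\beta\chi)$, and the last is smaller. ∎

### B.4 Proof of Lemma 4

Put $T=N\eta^3=\tau s/d^2$ and $m=\lfloor N/L\rfloor$. Then $1\lesssim m\beta\lesssim1$ and $T\kappa_i\lesssim1$.

Let $Q^{[l]}=Q_{t_0+lL}$, and let $F^{[l]}$ be the matrix of Lemma 3 for the block starting at $t_0+lL$. Define the martingale

$$\mathcal M_l=\sum_{j<l}\big(F^{[j]}-\mathbb E_{t_0+jL}F^{[j]}\big)Q^{[j]}.$$

Let $\alpha=\operatorname{diag}(\alpha_i)$ with $0\le\alpha_i\le\sqrt{\lambda_i}$, so that $\alpha_iw_{ij}\lesssim\sqrt\varepsilon$. For $l\le m$, Lemma 3 gives

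$$
\alpha(Q^{[l]}-Q^{[0]})=-L\eta^3\alpha\mathcal K\sum_{j<l}Q^{[j]}+\alpha\mathcal M_l+\tilde O(\sqrt\varepsilon\chi). \tag{14}
$$

Within a block, $\alpha Q_t$ changes by $\tilde O(\sqrt{\varepsilon\beta})$. This change and the error in Lemma 2 are both $\tilde O(\sqrt\varepsilon\chi)$.

Up to $\tilde O(\varepsilon\beta\chi)$, the two conditional variances of the $l$th increment of $\alpha\mathcal M$ are

$$2L\eta^3\alpha^2\mathcal K\qquad\text{and}\qquad L\eta^3\,Q^{[l]\top}\operatorname{diag}\Big(\sum_i\alpha_i^2\kappa_{ij}\Big)_{j\le p}Q^{[l]}.$$

Inequality (2) therefore yields

$$
\mathbb E\|\alpha\mathcal M_l\|_4^4\le C\sum_i(T\alpha_i^2\kappa_i)^2+C\sum_j\Big(\sum_iT\alpha_i^2\kappa_{ij}\Big)^2+\tilde O(\varepsilon^2\chi). \tag{15}
$$

Let $\varphi(x)=\sum_{k=1}^d(x+2|\lambda_k|)^{-1}$. For $i\ne j$, the definition of $\kappa_{ij}$ gives

$$
\frac{us}{2d^2}\rho_{ij}^2\,\varphi(\lambda_i+\lambda_j)\le T\kappa_{ij}\le\frac{us}{d^2}\rho_{ij}^2\,\varphi(\lambda_i+\lambda_j)\le\frac{us}{d\lambda_i}\rho_{ij}^2 . \tag{16}
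$$

Take $\alpha_i=\sqrt{\lambda_i}\,\mathbf 1_{i\le r}$. For $i\le r<j$, we have $\rho_{ij}^2\le6s/\lambda$. Hence $T\lambda_i\kappa_i\le Cs\zeta$ for $i\le r$. The inner sum in (15) is at most $s\zeta$ for $j\le r$, and at most $C(r/d)s\zeta$ for $j>r$. So (15) is at most $Crs^2\zeta^2+\tilde O(\varepsilon^2\chi)$.

The drift term in (14) has $\|\cdot\|_4^4$ at most

$$\sum_{i\le r}(\lambda_iT^2\kappa_i^2)^2\le Cr(s^2\zeta^2/\lambda)^2\le Crs^2\zeta^2 .$$

Combining these bounds with Lemma 2 proves the claim. ∎

### B.5 Proof of Lemma 5

**Upper bound.** In this proof, $i$ ranges over $r<i\le p$. Put $s_u=s/(1+u)$.

At least $d/8-1\ge d/12$ indices $j\ne i$ have $\lambda_j\in[s/2,3s]$. For these indices, $\rho_{ij}^2\ge c\lambda_i/s$ and $\varphi(\lambda_i+\lambda_j)\ge cd/s$. By (16),

$$
T\kappa_i\ge cu\lambda_i/s,\qquad\text{and so}\qquad\frac{\lambda_i}{1+T\kappa_i}\le C\min(\lambda_i,s_u). \tag{17}
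$$

Take $\alpha_i=\sqrt{\lambda_i}/(1+T\kappa_i)$ for these $i$, and let $\alpha$ vanish on the signal indices. Rearranging (14) at $l=m$ gives

$$\alpha(I+T\mathcal K)\bar Q=\alpha\big(\bar Q+Q^{[0]}-Q^{[m]}\big)+\alpha\mathcal M_m+\tilde O(\sqrt\varepsilon\chi).$$

Up to zero rows and an error $\tilde O(\sqrt\eta)$, the left side is $\bar X^{(2)}$. By (17), the first term on the right has $\|\cdot\|_4^4\le81\sum_i\alpha_i^4\le Cds_u^2$. The first sum in (15) obeys the same bound.

It remains to bound the second sum in (15), which vanishes if $u=0$. Suppose $u>0$, and group the indices into shells $\mathcal N_k=\{i:2^k\le\lambda_i<2^{k+1}\}$.

First consider a shell with $n_k\ge2$ elements. The function $\varphi$ is decreasing, and $\varphi(4x)\ge\varphi(x)/4$. Thus, for $i\in\mathcal N_k$ and any $j\le p$, inequality (16) gives

$$T\kappa_i\ge c\,\frac{us}{d^2}\,n_k\,\varphi(2^k),\qquad T\kappa_{ij}\le C\,\frac{us}{d^2}\,\varphi(2^k)\min\Big(\frac{2^k}{\lambda_j},\frac{\lambda_j}{2^k}\Big).$$

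Summing over all such shells shows that $\sum_i\kappa_{ij}/\kappa_i\le C$ for every $j$. Since $T\alpha_i^2\kappa_{ij}\le Cs_u\kappa_{ij}/\kappa_i$, these shells contribute at most $Cs_u$ to each inner sum in (15).

For shells with one element, we sum over $j$ as well. By (17) and $u\le d$, their total contribution is

$$2\sum_iT\alpha_i^2\kappa_i\le C\sum_{k:\,2^k\le3s}\min(2^k,s_u)\le Cs_u\log(2+u)\le Cs_u\sqrt d .$$

The second sum in (15) is therefore at most $Cds_u^2$. The remaining errors are absorbed because $ds_u^2\ge\varepsilon^2/4$.

**Lower bound.** Iterating the mean formula of Lemma 3, the $i$th rows satisfy

$$\mathbb E\big\langle Q^{[l]}_{i\cdot},Q^{[l']}_{i\cdot}\big\rangle=(1-L\eta^3\kappa_i)^{|l-l'|}+\tilde O(\chi).$$

Averaging over $l$ and $l'$ gives $\mathbb E|\bar Q_{i\cdot}|^2\ge c/(1+T\kappa_i)$.

At least $d/8$ of our indices have $\lambda_i\ge s/2$, and (16) gives $T\kappa_i\le u$ for each of them. Hence $\mathbb E[|\bar X^{(2)}|^2\mathbf 1_{\mathcal E}]\ge cds_u$. The inequality $\|\bar X^{(2)}\|_4^4\ge|\bar X^{(2)}|^4/d$ and Jensen's inequality finish the proof. ∎

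### B.6 Proof of Corollary 1

The matrix $Y_r-Y^*$ has rank at most $2r$ and spectral norm at most $6s$. Thus $|Y_r-Y^*|^2\le72rs^2$. Parts (a) and (c) follow from Theorem 1(ii) and the triangle inequality.

For (b), let $P$ and $P_*$ project onto the kernels of $Y_r$ and $Y^*$. Then

$$Y_r-Y^*=\Gamma-P\Gamma P-PY^*P .$$

The matrix $P-P_*$ has rank at most $2r$, and the Davis–Kahan theorem gives $\|P-P_*\|_2\le Cs/\lambda$. Also $\|PY^*\|_2\le6s$ and $PY^*P=PY^*(P-P_*)$. It follows that

$$\big|Y_r-Y^*-(\Gamma-P_*\Gamma P_*)\big|\le C\sqrt r\,s^2/\lambda .$$

By (3), $|\Gamma-P_*\Gamma P_*|/\varepsilon$ is within $n^{-1/10}$ of the square root of a chi-square variable with $rd-r(r-1)/2$ degrees of freedom. The hypotheses of (b) imply $r/d\to0$ and $s/\lambda\to0$. Therefore $|Y_r-Y^*|^2=(1+o_P(1))rs^2$.

Finally, Theorem 1(ii) and Markov's inequality give $|\bar X\bar X^\top-Y_r|^2=o_P(rs^2)$, which proves (b). ∎
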